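# Self-reporting and screening: Minimax rates and the role of the reporting probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider failure times that are either reported when they occur or known only to fall before or after a screening time. For such data, Yefenof, Goldberg, Wiler, Mandelbaum and Ritov estimate the failure-time distribution $F$ at the pointwise rate $n^{-\beta/(2\beta+1)}$, where $\beta$ is the smoothness of two densities of the observed time. We show that smoothness of the unknown reporting probability gives faster rates, and we find the optimal ones. If $F$ has smoothness $\beta$, and the reporting probability has smoothness $\alpha$ and is bounded away from zero, the pointwise minimax rate is $n^{-s/(2s+1)}$ with
$$s=\min\{\max(\beta,\alpha+1),\ \beta+\min(\alpha,1)\}.$$
If $F$ has a density bounded above and below, $s$ becomes $\max(\beta,\alpha+1)$. The screening density need not be continuous. Under integrated loss, one estimator attains the latter exponent without the density bounds and without knowing $\alpha$ or $\beta$. Under pointwise loss, such adaptation is impossible.

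## 1. Introduction

A condition that may or may not cause symptoms produces three kinds of records. Its onset is observed if the patient reports it, is right-censored by a negative screening, and is left-censored by a positive one. We ask how accurately the onset distribution $F$ can be estimated from such records when the probability $q(t)$ of reporting an onset at time $t$ is unknown.

The same records arise in an emergency department, the application of Yefenof et al. (2018). There the failure time is a patient's patience, and the screening is the call to treatment. Some patients are still present when called, some have announced that they are leaving, and the others are found to have left silently.

Theorem 2 of Yefenof et al. gives an estimator of $F(t)$ with error $O_p(n^{-\beta/(2\beta+1)})$. It requires smoothness $\beta$ of the densities of the right-censored and left-censored times, both of which contain the screening density as a factor. This is the rate for current-status data, in which nobody reports. Yet if $q$ is a positive constant, the rate is $n^{-1/2}$ (Patilea and Rolin, 2006). We determine what happens between these cases.

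Let $q$ have Hölder smoothness $\alpha$ and be bounded away from zero. Let $\beta$ be the smoothness of $F$, or of the probability $p$ of a positive screening; in the second case $q$ is also kept away from one. Smoothness of $p$ follows from the hypotheses of Yefenof et al. We prove that the pointwise minimax rate is $n^{-s/(2s+1)}$, with $s$ as follows.

| Region | $s$ |
|---|---|
| $\beta\ge\alpha+1$ | $\beta$ |
| $\max(1,\alpha)\le\beta\le\alpha+1$ | $\alpha+1$ |
| $\max(\alpha,\beta)\le 1$ | $\alpha+\beta$ |
| $\alpha\ge\max(1,\beta)$ | $\beta+1$ |

The earlier rate is thus improved by a power of $n$ exactly when $\alpha>\max(0,\beta-1)$. For example, if $F$, $q$ and the screening density are Lipschitz, $n^{-1/3}$ is replaced by $n^{-2/5}$. If $F$ has a density bounded above and below, however irregular, the rate approaches $n^{-1/2}$ as $\alpha$ grows. With no condition on $q$, we recover the earlier rate without any smoothness of the screening density and show that it is optimal.

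The faster rates come from a local ridge regression whose regressors are polynomials integrated against the estimated distribution of the reported times. We also study unknown smoothness under pointwise, uniform and integrated loss.

## 2. Brief Literature Review

The closest work is Yefenof et al. (2018), from which we take the model, the identification formula and the estimator $\widehat A$ below. Patilea and Rolin (2006) treat constant $q$ by product-limit methods. Their model has been extended to covariates by Bordes et al. (2020) and Musta and Patilea (2026). The data also have the form studied by van der Laan and Jewell (2003), who obtain efficient estimators of root-$n$ estimable functionals from isotonic and Kaplan–Meier estimators. For component-wise censoring, Eaton et al. (2022) and Lu et al. (2026) multiply a product-limit estimator by a kernel regression. Our estimator of type $p$ is a local polynomial version of that construction. For smoothing in the pure current-status model, see Groeneboom, Jongbloed and Witte (2010). We know of no earlier rates that exploit a smooth, nonconstant $q$.

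Several of our tools are standard. Weights that balance variance against worst-case bias go back to Sacks and Ylvisaker (1978) and Donoho (1994). Estimating a smooth ratio to a well-estimated rough function is familiar in transfer learning (Du et al., 2017). Our bandwidth rule is the version of Lepski's (1990) method due to Goldenshluger and Nemirovski (1997), and our model selection argument follows Birgé and Massart (2001). Cai and Low (2005) describe the general obstruction to adapting between non-nested classes. The new difficulty here is that the regressors depend on an irregular measure, so the local design matrix can be arbitrarily close to singular. Lemmas 3 and 4 deal with this.

## 3. The Model

Let $T>0$ be the failure time, with continuous distribution function $F$. Let $R\in\{0,1\}$ indicate willingness to report, and put $q(t)=pr(R=1\mid T=t)$. The screening time $W\ge0$ is independent of $(T,R)$ and has distribution function $G$ and density $g$. Write $\overline F=1-F$ and $\overline G=1-G$. We observe $n$ independent copies of $(U,Y,\Delta)$, where
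$$\Delta=1\{T<W\},\qquad Y=R\Delta,\qquad U=YT+(1-Y)W.$$
A record is right-censored if $\Delta=0$, exact if $Y=1$, and left-censored otherwise. Define
$$A(t)=\int_0^tq\,dF,\qquad p(t)=\frac{F(t)-A(t)}{1-A(t)}.$$

**Lemma 1.** *Where $A<1$, we have:*

i) $pr(U\in dt,Y=1)=\overline G(t)\,dA(t)$, $\ pr(U\in dt,Y=0)=\{1-A(t)\}g(t)\,dt$, *and* $pr(U\ge t)=\overline G(t)\{1-A(t)\}$.

ii) $pr(\Delta=1\mid U=t,Y=0)=p(t)$.

iii) $F=A+(1-A)p$ *and* $dp=(1-q+pq)(1-A)^{-1}dF$.

Appendix A.1 contains the proof.

We impose conditions on $[0,1]$ and estimate pointwise on $[0,\tau]$, for a fixed $\tau\in(0,1)$. For $\gamma>0$, let $\ell$ be the largest integer strictly below $\gamma$, and let
$$\|u\|_{C^\gamma}=\max_{j\le\ell}\|u^{(j)}\|_\infty+\sup_{x\ne y}\frac{|u^{(\ell)}(x)-u^{(\ell)}(y)|}{|x-y|^{\gamma-\ell}}$$
be the Hölder norm on $[0,1]$. For $\gamma=0$ we use the supremum norm and do not require continuity. Fix $\alpha,\beta\ge0$, $\kappa\in(0,1)$ and $L>0$, and let $X$ stand for either $F$ or $p$. Different results use different subsets of the following assumptions.

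**(A1)** $\kappa\le g\le1/\kappa$ on $[0,1]$, $\overline F(1)\ge\kappa$ and $\overline G(1)\ge\kappa$.

**(A2)** $\|X\|_{C^\beta}\le L$.

**(A3)** A version of $q$ satisfies $\|q\|_{C^\alpha}\le L$ and $q\ge\kappa$ on $[0,1]$. When this is combined with (A2) for $X=p$, we also require $q\le1-\kappa$.

**(A4)** On $[0,1]$, $F$ has a density $f$ with $\kappa\le f\le1/\kappa$.

Let $\mathcal P_X(\alpha,\beta)$ be the class of laws satisfying (A1)–(A3), and let $\mathcal P^+_X(\alpha,\beta)$ be the subclass satisfying (A4).

Yefenof et al. assume that $g>0$, that $\overline F(\tau)\overline G(\tau)>0$, and that $g\overline F$ and $g(F-A)$ have smoothness $\beta$. They name a Sobolev class, but their proof uses the pointwise kernel rate, so we read the condition in the Hölder sense (Tsybakov, 2009, Section 1.2). The sum of the two functions is $g(1-A)$, and $p$ is the second divided by the sum. After a change of time unit, their hypotheses therefore imply (A1) and (A2) with $X=p$.

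All bounds below hold for $n\ge n_0$. The positive constants $c,C,n_0$ depend only on the smoothness indices, $\kappa$, $L$, $\tau$ and the degree $m$ introduced below. In pointwise lower bounds they may also depend on $t$. For lower bounds we take $\kappa\le1/8$ and $L$ above a constant determined by the smoothness indices. We write
$$\rho_n(\sigma)=n^{-\sigma/(2\sigma+1)}.$$

## 4. Nonparametric estimation

Following Yefenof et al., put
$$\widehat N(t)=\frac1n\sum_iY_i1\{U_i\le t\},\qquad \widehat H(t)=\frac1n\sum_i1\{U_i\ge t\},\qquad \widehat A(t)=1-\exp\Big(-\int_0^t\frac{d\widehat N}{\widehat H}\Big).$$
We need a uniform version of their root-$n$ bound.

**Lemma 2.** *Let $e_n=\sup_{[0,1]}|\widehat A-A|$. Under (A1), $pr\{e_n>C(x/n)^{1/2}\}\le4e^{-x}$ for every $x>0$.*

We prove this in Appendix A.2.

The *design points* are the $U_i\le1$ with $Y_i=0$, together with $n$ artificial points $-1/n,-2/n,\dots,-1$ at which $\Delta_i=0$. The artificial points express the fact that $F(0)=0$ and are not used in $\widehat A$. The functions $F,A,p,\widehat A$ are zero on the negative axis. To each design point we attach the response
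$$Z_i=\widehat A(U_i)+\{1-\widehat A(U_i)\}\Delta_i .$$
By Lemma 1, its conditional mean is within $e_n$ of $F(U_i)$.

If $q>0$, then $F(x)-F(t)=\int_t^xq^{-1}dA$. This suggests approximating $1/q$, rather than $F$, by a polynomial. Fix an integer $m\ge0$, a point $t\in[0,\tau]$ and a bandwidth $h\le1-\tau$. Define
$$\widehat\phi_j(x)=\int_t^x(u-t)^j\,d\widehat A(u),\qquad j=0,\dots,m,$$
where $\int_t^x$ means $\int_{(t,x]}$ for $x\ge t$ and $-\int_{(x,t]}$ for $x<t$. Among weights on the design points in $[t-h,t+h]$, let $w$ attain
$$V_h(t)=\min_{\sum_iw_i=1}\Big[\sum_iw_i^2+\sum_{j=0}^m\Big\{\sum_iw_i\widehat\phi_j(U_i)\Big\}^2\Big].\tag{1}$$
The estimator of **type $q$** is $\widehat F_h(t)=\sum_iw_iZ_i$. It is the intercept in the ridge regression of $Z_i$ on the $\widehat\phi_j(U_i)$, with unit penalty on the slopes.

For the two other types, use (1) with the window $[t,t+h]$ and the regressors $\widehat\phi_j(x)=(x-t)^{j+1}$. The estimator of **type $F$** is $\sum_iw_iZ_i$. That of **type $p$** is $\widehat A(t)+\{1-\widehat A(t)\}\sum_iw_i\Delta_i$. All estimates are truncated to $[0,1]$. For an empty window we set $\widehat F_h(t)=0$ and $V_h(t)=\infty$.

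**Theorem 1.** *Let $\alpha,\beta\le m+1$, and consider any of the following cases.*

a) *The estimator has type $X$, (A1) and (A2) hold, and $\sigma=\beta$.*

b) *The estimator has type $q$, (A1)–(A3) hold, and $\sigma=\min(\alpha+\beta,\alpha+1,\beta+1)$.*

c) *The estimator has type $q$, (A1), (A3) and (A4) hold, and $\sigma=\alpha+1$.*

*If $\sigma>0$ and $h=n^{-1/(2\sigma+1)}$, then*
$$\sup_{t\in[0,\tau]}E\{\widehat F_h(t)-F(t)\}^2\le C\rho_n(\sigma)^2 .$$

Appendix A.3 contains the proof. Case a) gives the rate of Yefenof et al. under weaker conditions, and cases b) and c) give the faster rates. Our main result is that the best of these bounds is optimal. Put
$$s_+=\max(\beta,\alpha+1),\qquad s=\min\{s_+,\ \beta+\min(\alpha,1)\}.$$

**Theorem 2.** *Let $\alpha+\beta>0$, $X\in\{F,p\}$ and $t\in(0,\tau]$. With infima taken over all estimators,*
$$\inf_{\widehat F}\sup_{\mathcal P_X(\alpha,\beta)}E\{\widehat F(t)-F(t)\}^2\asymp\rho_n(s)^2,\qquad \inf_{\widehat F}\sup_{\mathcal P^+_X(\alpha,\beta)}E\{\widehat F(t)-F(t)\}^2\asymp\rho_n(s_+)^2 .$$
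*The lower bounds hold even if $W$ is standard exponential and $A$ is revealed.*

We prove this in Appendix A.4. Taking $\alpha=0$ shows that the exponent $\beta$ cannot be improved without further information, such as smoothness of $q$.

The gap between $s$ and $s_+$ comes from clusters of failures. A cluster of width $h$ can have mass of order $h^\beta$. Tilting $1/q$ across it changes $F$ by order $h^{\beta+\min(\alpha,1)}$ inside the cluster and not at all outside. A linear tilt is infinitely smooth, so smoothness of $q$ beyond order one does not remove this difficulty.

## 5. Adaptive estimation

We first choose the bandwidth for a given type. Let $\mathcal H$ consist of the numbers $2^{-k}$ in $[n^{-1}\log^3n,\,1-\tau]$. Let $\mathcal T$ consist of the points $k/n$ and the observed $U_i$ that lie in $[0,\tau]$. For $t\in\mathcal T$, put
$$I_h(t)=\big\{a\in[0,1]:|a-\widehat F_h(t)|\le3\{V_h(t)\log n\}^{1/2}\big\}.$$
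Take the largest $\widehat h\in\mathcal H$ for which $\bigcap_{h\in\mathcal H,\,h\le\widehat h}I_h(t)$ is nonempty, and let $\widetilde F(t)$ be the midpoint of this intersection. Extend $\widetilde F$ to $[0,\tau]$ as a right-continuous step function. The rule does not use $\alpha$, $\beta$, $\kappa$ or $L$.

**Theorem 3.** *In each case of Theorem 1 with $\sigma>0$,*
$$E\sup_{[0,\tau]}|\widetilde F-F|^2\le C(\log n/n)^{2\sigma/(2\sigma+1)},$$
*except that in case b) with $\sigma=\beta+1$ the bound is $C\rho_n(\sigma)^2\log n$. The minimax risk for this loss over $\mathcal P^+_X(\alpha,\beta)$ has exact order $(\log n/n)^{2s_+/(2s_++1)}$.*

Appendix A.5 contains the proof. The type, unlike the bandwidth, cannot be chosen from the data without losing a power of $n$.

**Theorem 4.** *Let $1\le\gamma_0<\gamma$ and $t\in(0,\tau]$. Each of the classes*
$$\mathcal P_F^+(\gamma-1,\gamma_0),\qquad \mathcal P_F^+(\gamma_0-1,\gamma),\qquad \mathcal P_p^+(\gamma_0-1,\gamma)$$
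*has minimax mean squared error of order $\rho_n(\gamma)^2$ at $t$. Over the union of any two of them, the minimax mean squared error is at least $c\rho_n(\gamma_0)^2$.*

We prove this in Appendix A.6.

Under integrated loss, both this obstruction and the effect of clusters disappear. Write $\|\cdot\|$ for the norm of $L^2[0,1]$. Divide $[0,1]$ into $B=\lceil n/\log^2n\rceil$ equal *bins*, and let $n_l$ be the number of design points in bin $l$. Let $y$ be the step function equal on each bin to the average of its $Z_i$, and put $\widehat v=1/(B\min_ln_l)$. For $1\le k\le n$, define three linear spaces:

- $S_k^F$ consists of the piecewise polynomials of degree at most $m$ on $k$ equal intervals.
- $S_k^p=\{a\widehat A+(1-\widehat A)u:\ a\in\mathbb R,\ u\in S_k^F\}$.
- $S_k^q$ consists of the functions that have the form $a+\int_0^xQ\,d\widehat A$ on each maximal interval where $\lfloor kx\rfloor$ and $\lfloor k\widehat A(x)\rfloor$ are both constant. The number $a$ and the polynomial $Q$, of degree at most $m$, may change between intervals.

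Minimize
$$\|y-u\|^2+\operatorname{pen}(k),\qquad \operatorname{pen}(k)=50(m+2)k\widehat v,$$
over $k$ and $u\in S_k^F\cup S_k^p\cup S_k^q$. Let $\check F$ be the minimizing function truncated to $[0,1]$. If a bin is empty, set $\check F=0$.

**Theorem 5.** *Let $\alpha,\beta\le m+1$ and assume (A1).*

i) *If (A2) holds with $\beta>0$ for either choice of $X$, then $E\|\check F-F\|^2\le C\rho_n(\beta)^2$.*

ii) *If (A3) holds, then $E\|\check F-F\|^2\le C\rho_n(\alpha+1)^2$, with no smoothness condition on $F$.*

iii) *On both $\mathcal P_X(\alpha,\beta)$ and $\mathcal P_X^+(\alpha,\beta)$, the minimax integrated risk has order $\rho_n(s_+)^2$, and $\check F$ attains it.*

Appendix A.7 contains the proof.

## 6. Discussion

Self-reports determine $A$ at the root-$n$ rate. When $q$ is smooth, $F$ has the same fine structure as $A$, and the screenings are needed only to estimate a slowly varying factor. The better of $\beta$ and $\alpha+1$ then governs the risk, apart from the pointwise effect of clusters. Some lower bound on $q$ is needed for this, since $q\equiv0$ is smooth and gives current-status data. Theorem 4 shows that an analyst who wants the best pointwise rate must decide which of $F$, $p$ and $q$ to treat as smooth.

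We have not determined the exact constants, or the exact logarithmic factor for uniform loss without (A4). Parametric models and covariates are not treated here.

## Appendix A. Proofs

We use freely that Hölder norms remain bounded under products, and under reciprocals of functions bounded away from zero.

### A.1. Proof of Lemma 1

Let $T^*=T$ if $R=1$ and $T^*=\infty$ otherwise. Then $pr(T^*\le t)=A(t)$, $U=\min(T^*,W)$ and $Y=1\{T^*<W\}$. Independence of $T^*$ and $W$ gives i). Also,
$$pr(U\in dt,Y=0,\Delta=1)=pr(R=0,T<t)\,g(t)\,dt=\{F(t)-A(t)\}g(t)\,dt,$$
which gives ii). The first identity in iii) restates the definition of $p$. It implies $dF=(1-p)q\,dF+(1-A)\,dp$, which is the second. ∎

### A.2. Proof of Lemma 2

Let $N=E\widehat N$ and $H=E\widehat H$. By Lemma 1, $H\ge\kappa^2$ on $[0,1]$ and $\int_0^tdN/H=-\log\{1-A(t)\}$. Put $\delta=\max(\|\widehat N-N\|_\infty,\|\widehat H-H\|_\infty)$. If $\delta\le\kappa^2/2$, then
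$$\Big|\int_0^t\frac{d\widehat N}{\widehat H}-\int_0^t\frac{dN}H\Big|\le\int_0^t\Big|\frac1{\widehat H}-\frac1H\Big|d\widehat N+\Big|\int_0^t\frac{d(\widehat N-N)}H\Big|\le\frac{2\delta}{\kappa^4}+\frac{2\delta}{\kappa^2},$$
where the last term comes from integration by parts and monotonicity of $H$. Hence $e_n\le4\delta/\kappa^4$. This also holds if $\delta>\kappa^2/2$, because $e_n\le1$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to $\widehat N$ and $\widehat H$, gives $pr(\delta>z)\le4e^{-2nz^2}$. ∎

### A.3. Proof of Theorem 1

Let $\mathcal U$ be the $\sigma$-field generated by all the $(U_i,Y_i)$. The design points, $\widehat A$ and the weights are $\mathcal U$-measurable. Given $\mathcal U$, the $\Delta_i$ at the design points are independent Bernoulli variables with means $p(U_i)$. Thus
$$Z_i=F(U_i)+b_i+\xi_i,\qquad |b_i|\le e_n,\tag{2}$$
with $b_i=\{1-p(U_i)\}(\widehat A-A)(U_i)$ and $\xi_i=\{1-\widehat A(U_i)\}\{\Delta_i-p(U_i)\}$. Given $\mathcal U$, the $\xi_i$ are independent and centered, and each ranges over an interval of length at most one. For $\mathcal U$-measurable $a_i$, Hoeffding's inequality gives
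$$pr\Big(\sum a_i\xi_i>x\ \Big|\ \mathcal U\Big)\le\exp\Big(-2x^2\big/\sum a_i^2\Big).\tag{3}$$

By Lemma 1, each bin count $n_l$ of Section 5 is binomial with mean between $n\kappa^2/B$ and $n/(\kappa B)$. Let $\Omega_n\in\mathcal U$ be the event that every $n_l$ lies between half and twice its mean. Chernoff's bound gives $pr(\Omega_n^c)\le Cn^{-2}$. On $\Omega_n$, counting the artificial points as well,
$$cn|J|\le\#\{\text{design points in }J\}\le Cn|J|\tag{4}$$
for every interval $J\subset[-1,1]$ of length at least $6/B$.

Two lemmas control the quantity (1). Put $\eta=1/(6m+3)$.

**Lemma 3.** *Partition $[0,1]$ into consecutive cells $J_1,\dots,J_M$ of length $1/M$. Let $\mu$ be a finite atomless measure with $\mu(J_k)\le\eta\,\mu[0,1]$ for all $k$, and let $\nu_k$ be a probability measure on $J_k$. There is $v\in\mathbb R^M$ with $\sum v_k=1$ and $\sum|v_k|\le K:=1+2(M+1)^m/\eta$ such that*
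$$\sum_kv_k\int\Big(\int_0^xQ\,d\mu\Big)d\nu_k(x)=0$$
*for every polynomial $Q$ of degree at most $m$.*

*Proof.* The case $\mu=0$ is trivial, so assume $\mu[0,1]=1$. Let $\Phi(x)=a+\int_0^xQ\,d\mu$ and $\Phi_k=\int\Phi\,d\nu_k$. We claim that
$$|a|\le K\max_k|\Phi_k|.\tag{5}$$
This is clear if $Q=0$. Otherwise, for each complex root $z$ of $Q$, delete the cell containing the point of $[0,1]$ nearest to $z$, together with its neighbors. If $x$ lies in a remaining cell, then $|x-z|\ge1/M$. Hence $|x'-z|\le(M+1)|x-z|$ for every $x'\in[0,1]$. Multiplying over the roots gives
$$|Q(x)|\ge(M+1)^{-m}\|Q\|_\infty .$$

The remaining cells form at most $m+1$ runs of consecutive cells. Their total mass is at least $1-3m\eta=3(m+1)\eta$, so one run has mass at least $3\eta$. Let $J_k$ and $J_l$ be its first and last cells. The cells strictly between them have mass at least $\eta$, and $Q$ has constant sign on the run. Therefore
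$$|\Phi_l-\Phi_k|\ge\eta(M+1)^{-m}\|Q\|_\infty .$$
Since $|a|\le|\Phi_1|+\|Q\|_\infty$, inequality (5) follows.

By (5), $(\Phi_1,\dots,\Phi_M)\mapsto a$ is a well-defined linear functional of norm at most $K$ on a subspace of $\ell_\infty^M$. The Hahn–Banach theorem gives $v$ with $\sum|v_k|\le K$ and $\sum v_k\Phi_k=a$ for all $(a,Q)$. Take $(a,Q)=(1,0)$, and then $a=0$. ∎

**Lemma 4.** *On $\Omega_n$, for all $t\in[0,\tau]$ and $n^{-1}\log^3n\le h\le1-\tau$,*
$$V_h(t)\le C\{(nh)^{-1}+e_n^2\}$$
*in cases a) and c). In case b) the same holds with $Ch^{2\beta+2}$ added to the right side.*

*Proof.* Divide $[t,t+h]$ into $M=\lceil(1+4\beta^2)/(\eta\kappa^3)\rceil$ equal cells. Let $\nu_k$ be the empirical distribution of the design points in cell $k$. Whenever Lemma 3 applies after rescaling, spread the weight $v_k$ evenly over these points. By (4), the resulting weights satisfy
$$\sum w_i=1,\qquad\sum|w_i|\le C,\qquad\sum w_i^2\le C/(nh).\tag{6}$$
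With $\mu$ equal to Lebesgue measure they annihilate every $(x-t)^{j+1}$, $0\le j\le m$. This settles case a).

For type $q$, define $\phi_j$ as $\widehat\phi_j$ with $A$ in place of $\widehat A$. Integration by parts gives
$$|\widehat\phi_j(x)-\phi_j(x)|\le2e_n\qquad(x\le1,\ |x-t|\le1).\tag{7}$$
It therefore suffices to find weights satisfying (6) for which every $|\sum w_i\phi_j(U_i)|$ is zero in case c) and at most $Ch^{\beta+1}$ in case b).

Let $D=A(t+h)-A(t)$. If every cell has $A$-mass at most $\eta D$, Lemma 3 with $d\mu=dA$ makes all these sums zero. This always happens in case c), where $\kappa^2\le qf\le1/\kappa$ and $M\ge1/(\eta\kappa^3)$.

There remains case b) when some cell has mass above $\eta D$. We first show that $D\le Ch^\beta$, which is trivial for $\beta=0$. Lemma 1 iii) and (A3) give, for either $X$,
$$\kappa\,dA\le dX\le\kappa^{-2}dA\quad\text{on }[0,1].\tag{8}$$
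For $\beta>0$, let $P$ be the Taylor polynomial of $X$ at $t$, of degree $\ell<\beta$. On $[t,t+h]$ we have $|X-P|\le Lh^\beta$, and hence $|P-X(t)|\le\kappa^{-2}D+Lh^\beta$. Markov's polynomial inequality bounds $|P'|$ there by $2\ell^2/h$ times this last quantity. Applying these bounds to the increment of $X$ over the heavy cell gives
$$\kappa\eta D\le\frac{2\beta^2}M(\kappa^{-2}D+Lh^\beta)+2Lh^\beta .$$
The coefficient of $D$ on the right is at most $\kappa\eta/2$, so $D\le Ch^\beta$.

Let $a_+$ and $a_-$ be the averages of $|A(U_i)-A(t)|$ over the design points in $[t,t+h]$ and $[t-h,t)$. Choose $\theta\in[0,1]$ with $\theta a_+=(1-\theta)a_-$. Spread weight $\theta$ evenly over the first set and $1-\theta$ over the second. Then (6) holds by (4), and $\sum w_i\phi_0(U_i)=0$ because $A$ is monotone. For $j\ge1$ we have $|\phi_j(x)|\le h|A(x)-A(t)|$ on the window, so
$$\Big|\sum w_i\phi_j(U_i)\Big|\le2h\theta a_+\le2hD\le Ch^{\beta+1}.\qquad∎$$

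*Proof of Theorem 1.* Consider type $q$. Let $\sum_{j\le m}c_j(u-t)^j$ be the Taylor polynomial of $1/q$ at $t$ of the largest degree below $\alpha$, taken to be zero if $\alpha=0$. By (A3), $|c_j|\le C$ and the remainder is at most $C|u-t|^\alpha$ on $[0,1]$. Since $dF=q^{-1}dA$ and $A$ has no mass on the negative axis, (7) gives
$$\Big|F(x)-F(t)-\sum_jc_j\widehat\phi_j(x)\Big|\le C|x-t|^\alpha|A(x)-A(t)|+Ce_n.\tag{9}$$
On the window, $|A(x)-A(t)|$ is at most $Ch^{\min(\beta,1)}$ in case b), by (8), and at most $Ch$ in case c). The right side of (9) is thus at most $C(h^\sigma+e_n)$. In case a), Taylor's theorem gives $|X(x)-X(t)-\sum c_j\widehat\phi_j(x)|\le Ch^\sigma$ with bounded $c_j$.

Write $V=V_h(t)$. On $\Omega_n$, the minimizing weights in (1) satisfy
$$\sum w_i^2\le V,\qquad \Big|\sum w_i\widehat\phi_j(U_i)\Big|\le V^{1/2},\qquad 1\le\sum|w_i|\le C(nhV)^{1/2},$$
the last by Cauchy–Schwarz and (4). With (2), we obtain for all $t$ and $h$ as in Lemma 4 that
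$$|\widehat F_h(t)-F(t)|\le\Big|\sum w_i\xi_i\Big|+CV^{1/2}\big\{1+(nh)^{1/2}(h^\sigma+e_n)\big\}.\tag{10}$$
For type $p$, the error is at most $|\sum w_i\Delta_i-p(t)|+e_n$. So (10) holds with $\xi_i=\Delta_i-p(U_i)$, which also satisfies (3).

Now let $nh^{2\sigma+1}=1$. In case b), $\sigma\le\beta+1$, so $h^{2\beta+2}\le1/(nh)$. In every case Lemma 4 gives $V\le C(1+ne_n^2)/(nh)$. By (10), the mean squared error given $\mathcal U$ is at most $C(1+ne_n^2)^2/(nh)$ on $\Omega_n$. Lemma 2 bounds $E(1+ne_n^2)^2$, and $\Omega_n^c$ contributes at most $Cn^{-2}$. Finally, $1/(nh)=\rho_n(\sigma)^2$. ∎

### A.4. Proof of Theorem 2

If $\beta\ge\alpha+1$, then $s=s_+=\beta$, and the upper bounds follow from case a). Otherwise $s=\min(\alpha+\beta,\alpha+1,\beta+1)$ and $s_+=\alpha+1$, and they follow from cases b) and c).

In all lower bounds, $W$ is standard exponential. We specify $A$ and $F$ on $[0,1]$, spread the remaining mass of $F$ uniformly on $(1,2]$, and put $q=1/2$ there. The laws being compared share $A$ and $F(1)$. By Lemma 1 they differ only in the conditional law of $\Delta$ given $(U,Y)$.

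The Kullback–Leibler divergence between Bernoulli laws is at most $(p_1-p_0)^2/\{p_0(1-p_0)\}$. If $p_0$ is bounded away from zero and one where $F_1\ne F_0$, it follows that
$$KL(P_1^n,P_0^n)\le Cn\|F_1-F_0\|^2.\tag{11}$$
We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.5).

- If the divergence in (11) is bounded, every estimator has mean squared error at least $c|F_1(t)-F_0(t)|^2$ under one of the two laws.
- If $F_0,\dots,F_J$, $J\ge2$, are at pairwise distance at least $\delta$ in some norm and $KL(P_j^n,P_0^n)\le(\log J)/10$ for all $j$, the minimax squared risk in that norm is at least $c\delta^2$.

If a function $\Psi$ and its derivatives are bounded, then $h^a\Psi\{(\cdot-t)/h\}$ has bounded $C^\gamma$ norm for $\gamma\le a$ and $h\le1$. Below, $\epsilon>0$ is a small constant, and $\psi$ is a $C^\infty$ function supported in $(-1,1)$ with $\psi(0)=1$.

*The exponent $s_+$.* Take nonoverlapping intervals $[t_k-h,t_k+h]$ in a fixed compact subset of $(0,1)$. For $\omega_k\in\{0,1\}$, let
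$$A(x)=\frac x8,\qquad F_\omega(x)=\frac x4+\epsilon h^{s_+}\sum_k\omega_k\psi\Big(\frac{x-t_k}h\Big),\qquad q_\omega=\frac1{8F_\omega'}.\tag{12}$$
Since $s_+\ge1$, a small $\epsilon$ ensures $3/16\le F_\omega'\le5/16$ and $2/5\le q_\omega\le2/3$. Since $s_+\ge\beta$, both $F_\omega$ and $p_\omega$ have bounded $C^\beta$ norm. Since $s_+-1\ge\alpha$, the $C^\alpha$ norm of $q_\omega$ is bounded. These laws thus belong to $\mathcal P_X^+(\alpha,\beta)$ for both $X$. Also $p_0(x)=x/(8-x)$, so (11) applies.

Use one bump centered at $t$, with $nh^{2s_++1}=1$. The divergence is bounded and the separation at $t$ is $\epsilon\rho_n(s_+)$. This gives the lower bound $c\rho_n(s_+)^2$ on both classes.

*The exponent $\beta+a$, where $a=\min(\alpha,1)$.* Let $nh^{2(\beta+a)+1}=1$, with $n$ so large that $h\le\min(t/4,1-\tau)$. Choose a smooth nondecreasing $A_*$ with $A_*(0)=0$ and $\|A_*\|_{C^\beta}\le1$ that equals a constant $c_*\in(0,1/16]$ on $[t/2,1]$. Let $\Lambda$ be the distribution function of an even $C^\infty$ density $\lambda$ supported in $[-1,1]$. Let $\chi$ be $C^\infty$ and supported in $(-2,2)$, with $\chi(u)=u$ on $[-1,1]$. Put
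$$A(x)=A_*(x)+\epsilon h^\beta\Lambda\Big(\frac{x-t}h\Big),\qquad
\varphi(x)=\begin{cases}h^\alpha\chi\{(x-t)/h\},&\alpha\le1,\\[2pt] (t/4)\,\chi\{4(x-t)/t\},&\alpha>1.\end{cases}$$
Then $\|\varphi\|_{C^\alpha}\le C$, $\varphi=0$ on $[0,t/2]$, and $\varphi(x)=h^{a-1}(x-t)$ on $[t-h,t+h]$.

Define $q_0=1/2$, $q_1=1/(2+\epsilon\varphi)$ and $dF_i=dA/q_i$. Then $F_0=2A$ and
$$F_1(x)-F_0(x)=\epsilon^2h^{\beta+a}\Psi\Big(\frac{x-t}h\Big),\qquad\Psi(u)=\int_{-\infty}^uz\lambda(z)\,dz .$$
As $\lambda$ is even, $\Psi$ is supported in $[-1,1]$ and $\Psi(0)<0$. For small $\epsilon$, the functions $A,F_i,p_i$ have bounded $C^\beta$ norms, $F_i(1)\le1/4$, and both $q_i$ satisfy (A3). So both laws lie in $\mathcal P_X(\alpha,\beta)$.

On $[t-h,t+h]$ we have $c_*\le p_0=A/(1-A)\le1/7$. By (11) the divergence is bounded, while the separation at $t$ is $\epsilon^2|\Psi(0)|\rho_n(\beta+a)$. The larger of the two lower bounds is $c\rho_n(s)^2$. ∎

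### A.5. Proof of Theorem 3

The set $\mathcal T\times\mathcal H$ is $\mathcal U$-measurable and has at most $n(2n+1)$ elements. By (3) and Lemma 2, outside an event of probability at most $Cn^{-2}$, the event $\Omega_n$ holds, $e_n^2\le C\log n/n$, and
$$\Big|\sum w_i\xi_i\Big|\le2\{V_h(t)\log n\}^{1/2}\quad\text{for all }(t,h)\in\mathcal T\times\mathcal H .$$
The loss is at most one, so it suffices to work under these conditions.

Let $h_*$ be the largest $h\in\mathcal H$ with $nh^{2\sigma+1}\le c_0\log n$, where $c_0$ is a small constant. In case b) with $\sigma=\beta+1$, require instead $nh^{2\sigma+1}\le1$. Since $h_*\to0$, the second term of (10) is at most $(V\log n)^{1/2}$ for all $h\le h_*$ and large $n$. Hence $F(t)\in I_h(t)$ for these $h$. It follows that $\widehat h\ge h_*$ and that $F(t)$ and $\widetilde F(t)$ both lie in $I_{h_*}(t)$.

For large $n$ we have $nh_*e_n^2\le1$, and in case b) also $nh_*^{2\beta+3}\le1$. Lemma 4 gives
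$$\max_{t\in\mathcal T}|\widetilde F(t)-F(t)|^2\le36\max_{t\in\mathcal T}V_{h_*}(t)\log n\le C\log n/(nh_*),$$
which has the asserted order.

For $x\in[0,\tau]$, let $t$ be the last point of $\mathcal T$ not exceeding $x$. Then $x-t\le1/n$ and $\widehat A(x)=\widehat A(t)$, so $A(x)-A(t)\le2e_n$. In cases b) and c), $F(x)-F(t)\le2e_n/\kappa$. In case a), $F(x)-F(t)\le2e_n+Ln^{-\min(\beta,1)}$, using Lemma 1 iii) if $X=p$. These terms do not change the order of the bound.

For the lower bound, use (12) with $nh^{2s_++1}=\log n$ and $J\asymp1/h$ centers in $[\tau/2,\tau]$. Let $\omega$ range over zero and the unit vectors. The uniform distances are at least $\epsilon h^{s_+}$. By (11), the divergences are at most $C\epsilon^2\log n\le(\log J)/10$ for small $\epsilon$. Cases a) and c) give the matching upper bound. ∎

### A.6. Proof of Theorem 4

Each class has $s_+=\gamma$, so the first assertion follows from Theorem 2. For the second, let $nh^{2\gamma_0+1}=1$, $b(x)=\epsilon h^{\gamma_0}\psi\{(x-t)/h\}$ and $p_*(x)=x/(8-x)$. Consider
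$$A(x)=\frac x8+b(x),\qquad F(x)=\frac x4+u(x)b(x),\qquad q=\frac{A'}{F'},$$
with the three choices $u=2$, $u=1$ and $u=1-p_*$. For small $\epsilon$, all three laws satisfy (A1), (A4) and $1/3\le q\le2/3$. They also have bounded $\|F\|_{C^{\gamma_0}}$ and $\|q\|_{C^{\gamma_0-1}}$.

The first has $q\equiv1/2$, the second has $F(x)=x/4$, and the third has $p=p_*$. They therefore belong to the three classes, in the order listed. By (11), their pairwise divergences are bounded. Their values of $F(t)$ differ pairwise by at least $\epsilon p_*(t)\rho_n(\gamma_0)$. The two-point bound completes the proof. ∎

### A.7. Proof of Theorem 5

Condition on $\mathcal U$ and work on $\Omega_n$, where $\widehat v\le C/n$. The three families of spaces are then fixed. The partition defining $S_k^q$ has at most $2k+1$ intervals, so every space with index $k$ has dimension at most $3(m+2)k$.

Let $\bar y=E(y\mid\mathcal U)$ and $\zeta=y-\bar y$. The increments of $F$ over the bins sum to at most one, and hence so do their squares. By (2),
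$$\|\bar y-F\|\le e_n+B^{-1/2}.\tag{13}$$

For $\|u\|=1$, we have $\langle\zeta,u\rangle=\sum a_i\xi_i$, where $a_i=n_l^{-1}\int_{\text{bin }l}u$ for a point in bin $l$. Cauchy–Schwarz gives $\sum a_i^2\le\widehat v$. Let $\Pi_S$ be the orthogonal projection on a space $S$ of dimension $d$. The unit sphere of $S$ has a $1/2$-net of at most $5^d$ points, and $\|\Pi_S\zeta\|$ is at most twice the maximum of $\langle\zeta,u\rangle$ over this net. By (3),
$$pr\{\|\Pi_S\zeta\|^2>2\widehat v(d\log5+x)\mid\mathcal U\}\le e^{-x}.\tag{14}$$

Fix a $\mathcal U$-measurable $u_0$ in one of the spaces, with index $k_0$. For a space $S$ with index $k$, let
$$\Gamma_S=\big\{4\|\Pi_{S+\mathbb Ru_0}\zeta\|^2-\operatorname{pen}(k)\big\}_+ .$$
If $d\le3(m+2)k+1$, then $8(d\log5+k)\le50(m+2)k$. Integrating (14) therefore gives $E(\Gamma_S\mid\mathcal U)\le8\widehat ve^{-k}$. Summing over all spaces, $E(\sum_S\Gamma_S\mid\mathcal U)\le C/n$.

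Let $\widehat u\in\widehat S$, with index $\widehat k$, be the minimizer before truncation. Its definition gives
$$\|\widehat u-\bar y\|^2\le\|u_0-\bar y\|^2+2\langle\zeta,\widehat u-u_0\rangle+\operatorname{pen}(k_0)-\operatorname{pen}(\widehat k).$$
Moreover,
$$2\langle\zeta,\widehat u-u_0\rangle\le4\|\Pi_{\widehat S+\mathbb Ru_0}\zeta\|^2+\tfrac12\|\widehat u-\bar y\|^2+\tfrac12\|u_0-\bar y\|^2 .$$
Thus $\|\widehat u-\bar y\|^2\le3\|u_0-\bar y\|^2+2\operatorname{pen}(k_0)+2\sum_S\Gamma_S$. With (13), this yields
$$E(\|\check F-F\|^2\mid\mathcal U)\le C\big(\|u_0-F\|^2+k_0/n+e_n^2+B^{-1}\big).\tag{15}$$

It remains to choose $u_0$. In i), put $\sigma=\beta$. Piecewise Taylor expansion gives $P\in S_{k_0}^F$ with $\|P-X\|_\infty\le Ck_0^{-\beta}$. Take $u_0=P$ if $X=F$, and $u_0=\widehat A+(1-\widehat A)P$ if $X=p$.

In ii), put $\sigma=\alpha+1$. On each interval of the partition defining $S^q_{k_0}$, let $t$ be the midpoint and set $u_0=F(t)+\sum c_j\widehat\phi_j$ as in (9). That inequality uses only (A3) and holds for all $x,t\in[0,1]$. On the interval, $|x-t|\le1/k_0$ and $|A(x)-A(t)|\le1/k_0+2e_n$.

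In both cases, $\|u_0-F\|_\infty\le C(k_0^{-\sigma}+e_n)$. Take $k_0=\lceil n^{1/(2\sigma+1)}\rceil$ in (15). Since $Ee_n^2\le C/n$, $B^{-1}\le n^{-1}\log^2n$ and $pr(\Omega_n^c)\le Cn^{-2}$, we obtain i) and ii). These imply the upper bound in iii).

For the lower bound, use (12) with $nh^{2s_++1}=1$ and $K\asymp1/h$ centers in $[1/3,2/3]$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives $\omega^{(0)}=0,\omega^{(1)},\dots,\omega^{(J)}$ with $J\ge2^{K/8}$ and pairwise Hamming distances at least $K/8$. The squared $L^2$ distances between the corresponding $F_\omega$ are at least $c\epsilon^2h^{2s_+}=c\epsilon^2\rho_n(s_+)^2$. By (11), the divergences are at most $C\epsilon^2K\le(\log J)/10$ for small $\epsilon$. This proves iii). ∎
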